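# A Short Proof of the Oracle Inequality for Covariance-engaged Classification of Sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* In set classification, one label is predicted for a whole group of observations. For two high-dimensional normal classes, Ren, Jung and Qiao (2022) introduced the CLIPS classifier and proved an oracle inequality for its risk. We give a short, self-contained proof of that inequality for the same classifier. The logistic regression in CLIPS is analyzed through the sign of its score at two points, and no bound on the error in the constant coefficient is needed. One elementary Gaussian moment bound serves for both the training data and the testing set. The only concentration result quoted is Hoeffding's inequality. The argument also removes one of the original assumptions and gives a smaller bound.

## 1. Introduction

Many classification tasks provide several measurements of each object, such as the nuclei in one tissue sample or the photographs of one face. The label then belongs to the set of measurements. This problem was formulated by Ning and Karypis (2009) and studied statistically by Jung and Qiao (2014).

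Ren, Jung and Qiao (2022), abbreviated RJQ below, developed its theory for normal classes. Their Covariance-engaged LInear Programming Set (CLIPS) classifier estimates the quadratic and linear coefficients of the Bayes rule by linear programs, and the constant coefficient by logistic regression. Their main result, Theorem 6, states that with probability $1-O(p^{-L})$,
$$
\tilde R\le R_B+C_g(\kappa_Nd_N+p^{-L}). \tag{1.1}
$$
Here $\tilde R$ is the risk of CLIPS, $R_B$ is the Bayes risk, $\kappa_N$ is an estimation rate, and $d_N$ bounds the density of the Bayes discriminant near zero.

For sets of size one, the problem is sparse quadratic discriminant analysis (Fan et al., 2015; Li and Shao, 2015; Jiang, Wang and Leng, 2018; Cai and Zhang, 2021). Those papers treat other classifiers, and the only earlier proof of (1.1) known to us is that of RJQ. It bounds the error in each coefficient in turn, with a separate theorem for the constant. Its details are in a supplement that we have not seen, so our comparisons refer to the route laid out in their Section 4.

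In this work, we prove (1.1) from first principles, using three observations.

1. The logistic score is bounded and increasing in the intercept, and Lipschitz in the offset. Its signs at two points show that the fitted intercept is close to *any* intercept that makes the fitted discriminant accurate on average. This requires no expansion of the likelihood, no preliminary consistency and no control of individual training sets.
2. The difference between two independent copies of a Gaussian quadratic polynomial is normal, given their midpoint. The resulting moment bound controls both the sample covariances and the testing set.
3. Both linear programs approximately solve an equation $\Sigma\theta=b$ inside an $\ell_1$ ball, so one inequality covers both.

These devices have well-known sources. Locating the root of a monotone score by its signs goes back at least to Huber (1964). See Catoni (2012) for a finite-sample use, and Chauhan and Panageas (2026, Lemma B.1) for a logistic intercept without an offset. The inequality $|\sigma''|\le\sigma'$ for the logistic function is the basis of Bach (2010). The midpoint argument is a simple case of the Gaussian rotation method of Maurey and Pisier (Pisier, 1986). Our treatment of the linear programs condenses arguments of Cai, Liu and Luo (2011) and Candès and Tao (2007). The passage from a moment bound to the excess risk is a margin argument as in Audibert and Tsybakov (2007). Everything needed from these sources is proved below.

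Sections 2 and 3 recall the model and the classifier, and Section 4 states the results. The proofs and the one technical lemma follow in the supplementary sections.

## 2. Set Classification

A labeled set $(\mathcal X,\mathcal Y)$ is generated as follows. The label $\mathcal Y$ equals $k\in\{1,2\}$ with probability $\pi_k$. The size $M\ge1$ is independent of $\mathcal Y$ and has mean $m_0$. Given $M$ and $\mathcal Y=k$, the members of $\mathcal X=\{X_1,\dots,X_M\}$ are independent $N(\mu_k,\Sigma_k)$ vectors in $\mathbb R^p$, where $p\ge2$. The training data are $N$ independent copies $(\mathcal X_i,\mathcal Y_i)$, with sizes $M_i$. We write $\mathbb E_\dagger$ for expectation over a new pair $(\mathcal X,\mathcal Y)$, with the training data held fixed.

The Euclidean norm is $\|\cdot\|$. For both vectors and matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We also use $\|A\|_{\ell_1}=\max_v\sum_u|A_{uv}|$ and $\|Z\|_{L^r}=(\mathbb E|Z|^r)^{1/r}$.

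### 2.1 The Bayes Set Classifier

Put $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$, $\beta_k=\Sigma_k^{-1}\mu_k$ and $\beta=\beta_1-\beta_2$. The log ratio of the two normal densities is $\beta_0+\beta^Tx+x^T\nabla x/2$ for a constant $\beta_0$. With $\sigma(z)=1/(1+e^{-z})$, Bayes' formula gives
$$
\mathrm{pr}(\mathcal Y=1\mid\mathcal X)=\sigma(Mg),\qquad
g=\frac{\log(\pi_1/\pi_2)}M+\beta_0+\frac1M\sum_{j=1}^M\Big(\beta^TX_j+\frac12X_j^T\nabla X_j\Big). \tag{2.1}
$$
The Bayes rule chooses Class 1 when $g>0$. Its misclassification probability is $R_B$.

### 2.2 Excess Risk

The following conditions are those of RJQ. All constants in them are positive.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$.

**Condition 2.** Almost surely, $c_mm_0\le M\le C_mm_0$. In particular, $c_m\le1\le C_m$.

**Condition 3.** $\min(\pi_1,\pi_2)\ge C_\pi$.

Consider a rule that chooses Class 1 when $\tilde g(\mathcal X)>0$, and let $\tilde R$ be its risk. Given $\mathcal X$, disagreeing with the Bayes rule raises the error probability by $|2\sigma(Mg)-1|\le M|g|/2$. A disagreement also forces $|g|\le|\tilde g-g|$. Hence
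$$
0\le \tilde R-R_B\le \tfrac12C_mm_0\,\mathbb E_\dagger\big[\,|g|\,\mathbf 1\{|g|\le|\tilde g-g|\}\big]. \tag{2.2}
$$

## 3. Methodologies

We recall the CLIPS classifier. Let $N_k$ be the number of training sets in Class $k$, and let $\hat\pi_k=N_k/N$. The sets of each class are divided at random into two halves, with either rounding, to form two batches. The first batch contains $n_k$ observations from Class $k$. Their sample mean is $\hat\mu_k$, and their sample covariance, with divisor $n_k$, is $\hat\Sigma_k$.

For the quadratic coefficient, compute
$$
\tilde\Omega_k\in\operatorname{argmin}\big\{\|\Omega\|_1:\ \|\hat\Sigma_k\Omega-I_p\|_\infty\le\lambda_{1,N}\big\},\qquad k=1,2. \tag{3.1}
$$
Obtain $\breve\nabla$ from $\tilde\Omega_2-\tilde\Omega_1$ by setting to zero every entry of absolute value at most $\lambda'_{1,N}$. Then put $\tilde\nabla_{uv}=\min(\breve\nabla_{uv},\breve\nabla_{vu})$.

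For the linear coefficient, put $\tilde\beta=\tilde\beta_1-\tilde\beta_2$, where
$$
(\tilde\beta_1,\tilde\beta_2)\in\operatorname{argmin}\big\{\|\theta_1-\theta_2\|_1:\ \|\theta_k\|_1\le L_1,\ \|\hat\Sigma_k\theta_k-\hat\mu_k\|_\infty\le\lambda_{2,N},\ k=1,2\big\} \tag{3.2}
$$
and $L_1$ is a large constant. RJQ write the $\ell_\infty$ constraints with strict inequalities. We close them so that minimizers exist, but the proof covers either version. Ties may be broken by any rule based on the first batch.

For the constant coefficient, define
$$
\tilde g_\theta=\frac{\log(\hat\pi_1/\hat\pi_2)}M+\theta+\frac1M\sum_{j=1}^M\Big(\tilde\beta^TX_j+\frac12X_j^T\tilde\nabla X_j\Big),\qquad\theta\in\mathbb R.
$$
Let $\mathcal I$ index the second batch, and let $\tilde\beta_0$ minimize the logistic loss
$$
\ell(\theta)=\sum_{i\in\mathcal I}\Big[\log\big\{1+e^{M_i\tilde g_\theta(\mathcal X_i)}\big\}-\mathbf 1\{\mathcal Y_i=1\}M_i\tilde g_\theta(\mathcal X_i)\Big]. \tag{3.3}
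$$
CLIPS chooses Class 1 when $\tilde g=\tilde g_{\tilde\beta_0}$ is positive. From now on, $\tilde R$ is its risk given the training data.

## 4. Theoretical Properties of CLIPS

Fix $L>0$. Let $\mathcal G$ be the $\sigma$-field generated by all the training labels, the division into batches, and the first batch. As in RJQ, assume that
$$
|\operatorname{supp}\nabla|\le s_q,\quad |\operatorname{supp}\beta|\le s_l,\quad \|\Sigma_k^{-1}\|_{\ell_1}\le C_{\ell1},\quad \|\beta_k\|_1\le C_\beta\le L_1,\quad \|\mu_k\|\le C_\mu. \tag{4.1}
$$
Put $\tau=K\sqrt{(\log p)/(Nm_0)}$, where $K$ is a sufficiently large constant depending only on $L,C_e,C_\pi$ and $c_m$. The tuning parameters may be any numbers with
$$
\lambda_{1,N}\ge C_{\ell1}\tau,\qquad \lambda'_{1,N}\ge8C_{\ell1}\lambda_{1,N},\qquad \lambda_{2,N}\ge(1+L_1)\tau. \tag{4.2}
$$

We begin with the quadratic and linear coefficients. The following statement is the part of Theorems 3 and 4 of RJQ that we need.

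**Theorem 1.** *Assume Conditions 1–3, (4.1), (4.2), and $\log p\le c_0N$ for a sufficiently small constant $c_0$. On an event in $\mathcal G$ of probability at least $1-4p^{-L}$, the programs (3.1) and (3.2) are feasible and*
$$
\|\tilde\nabla-\nabla\|_1\le2s_q\lambda'_{1,N},\qquad \|\tilde\beta-\beta\|\le6C_{\ell1}\sqrt{s_l}\,\lambda_{2,N}.
$$

Next we consider the intercept, under the same overlap condition as RJQ.

**Condition 4.** $\mathbb E\{\operatorname{Var}(\mathcal Y\mid\mathcal X)\}\ge C_{\log}>0$.

**Theorem 2.** *Assume Conditions 2–4. Let $1/N\le\epsilon\le C_\pi/4$ and $C_\delta=16C_m^2/(c_m^2C_{\log})$. For any $\mathcal G$-measurable $\theta^*$, put*
$$
\Delta=\tilde g_{\theta^*}-g,\qquad \rho=\mathbb E_\dagger|\Delta|+\epsilon/m_0 .
$$
*Whenever $|\hat\pi_1-\pi_1|\le\epsilon$ and $C_\delta m_0\rho\le1$, we have*
$$
|\tilde\beta_0-\theta^*|\le C_\delta\rho
$$
*with conditional probability at least $1-4e^{-N\epsilon^2}$ given $\mathcal G$.*

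Finally, we turn to the risk. The rate in (1.1) is
$$
\kappa_N=\Big(1+\frac{\log p}{m_0}\Big)s_q\lambda'_{1,N}+\Big(1+\sqrt{\frac{\log p}{m_0}}\Big)C_{\ell1}\sqrt{s_l}\,\lambda_{2,N}+\sqrt{\frac{\log p}{Nm_0^2}}.
$$
Let $F_{k,m}$ be the distribution function of $g$ given $\mathcal Y=k$ and $M=m$. For a fixed constant $\delta_0>0$, put
$$
d_N=\max_{k,m}\ \sup_{|t|\le\delta_0}F'_{k,m}(t),
$$
where $m$ ranges over the possible set sizes. We use only that each $F_{k,m}$ is $d_N$-Lipschitz on $[-\delta_0,\delta_0]$.

**Condition 5.** $m_0\kappa_N\le c_0$ for a sufficiently small constant $c_0\in(0,1]$.

**Theorem 3.** *Assume Conditions 1–5, (4.1) and (4.2). With probability at least $1-6p^{-L}$,*
$$
\tilde R\le R_B+C_g\,m_0\kappa_N\,(\kappa_Nd_N+p^{-L}), \tag{4.3}
$$
*and therefore (1.1) holds. The constant $C_g$ depends only on $L,C_e,C_\pi,C_{\log},c_m,C_m$ and $C_\mu$, and $c_0$ depends only on these and $\delta_0$. Moreover, $\tilde R-R_B\to0$ in probability as $N,p\to\infty$.*

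**Remark 1.** The excess risk bound in (4.3) is that of (1.1) multiplied by $m_0\kappa_N\le c_0$. The further assumption $\kappa_Nd_N\le c_0$ made by RJQ is not needed. For $m_0=1$, the leading term is quadratic in the estimation rate, as in the bound of Cai and Zhang (2021) for a different classifier.

**Remark 2.** The requirement $p\to\infty$ for consistency is implicit in RJQ, whose exceptional probability is $O(p^{-L})$. It cannot simply be dropped. Take $p=2$, $M\equiv1$, $\pi_1=\pi_2$, $\Sigma_k=I_2$, $\mu_1=(2,1)^T$ and $\mu_2=0$. Hold the tuning parameters at small constants, with $\lambda_{2,N}=\lambda$. Then $\tilde\nabla\to0$ and $\tilde\beta\to(2-2\lambda,1-2\lambda)^T$ in probability. This limit is not parallel to $\beta$, so the excess risk does not vanish.

## Supplementary Materials

### S1. Proofs of Main Results

We use Hoeffding's (1963) inequality in the following form. If $\xi_1,\dots,\xi_n$ are independent and each takes values in an interval of length $l$, then for $z>0$,
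$$
\mathrm{pr}\Big\{\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>z\Big\}\le2\exp\{-2z^2/(nl^2)\}.
$$
We also use the following lemma, proved in Section S2.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent $N(\mu,\Sigma)$ vectors with $\lambda_{\max}(\Sigma)\le C_e$. For a vector $a$ and a symmetric matrix $A$, let $T=n^{-1}\sum_j(a^TX_j+X_j^TAX_j/2)$. For every even integer $r\ge2$,*
$$
\|T-\mathbb ET\|_{L^r}\le\sqrt{\frac{2C_er}{n}}\,\Big[\|a\|+\|A\|_1\Big\{\|\mu\|+\sqrt{C_e(1+r/n)}\Big\}\Big].
$$

Let $r_p$ be the least even integer that is at least $(L+2)\log p$. Then $e^{-r_p}\le p^{-L-2}$ and $r_p\le(L+5)\log p$.

**Proof of Theorem 1.** For small $c_0$, Hoeffding's inequality gives $|\hat\pi_1-\pi_1|\le C_\pi/4$ except with probability $2e^{-NC_\pi^2/8}\le p^{-L}$. The first batch then has at least $C_\pi N/4\ge r_p$ sets of each class. Thus $n_k\ge r_p$ and $n_k\ge c_mC_\pi Nm_0/4$.

Condition on the labels, the division and the set sizes. Apply Lemma 1 with $r=r_p$ to the Class $k$ observations centered at $\mu_k$, and to each monomial $x_u$ and $x_ux_v$. This involves at most $3p^2$ averages in all. By Markov's inequality, each deviates from its mean by more than $e$ times the bound in the lemma with probability at most $e^{-r_p}$. The matrix $\hat\Sigma_k$ is the second-moment matrix of these centered observations minus $(\hat\mu_k-\mu_k)(\hat\mu_k-\mu_k)^T$. Hence, with overall probability at least $1-4p^{-L}$,
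$$
\|\hat\mu_k-\mu_k\|_\infty<\tau,\qquad\|\hat\Sigma_k-\Sigma_k\|_\infty<\tau,\qquad k=1,2. \tag{S.1}
$$

The rest is deterministic. Let $(b,\hat b,B,\lambda)$ be either $(e_u,e_u,C_{\ell1},\lambda_{1,N})$, with $e_u$ a coordinate vector, or $(\mu_k,\hat\mu_k,L_1,\lambda_{2,N})$. On the ball $\|\theta\|_1\le B$, the residuals $\hat\Sigma_k\theta-\hat b$ and $\Sigma_k\theta-b$ differ by less than $\lambda$ in each coordinate, by (S.1) and (4.2). So the target $\Sigma_k^{-1}b$, which lies in the ball, is feasible. Moreover, every feasible $\theta$ in the ball satisfies
$$
\|\theta-\Sigma_k^{-1}b\|_\infty\le C_{\ell1}\|\Sigma_k\theta-b\|_\infty\le2C_{\ell1}\lambda. \tag{S.2}
$$

Program (3.1) minimizes the $\ell_1$ norm of each column separately, so the columns of $\tilde\Omega_k$ lie in the ball. By (S.2),
$$
\|\tilde\Omega_2-\tilde\Omega_1-\nabla\|_\infty\le4C_{\ell1}\lambda_{1,N}\le\lambda'_{1,N}.
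$$
Thus $\breve\nabla$ vanishes off the support of $\nabla$, and has entrywise error at most $2\lambda'_{1,N}$ on it. Since $\nabla$ is symmetric, $\tilde\nabla$ has both properties too. This gives the first bound.

For $h=\tilde\beta-\beta$, (S.2) gives $\|h\|_\infty\le4C_{\ell1}\lambda_{2,N}$. With $J=\operatorname{supp}\beta$, the inequality $\|\beta+h\|_1\le\|\beta\|_1$ gives $\|h_{J^c}\|_1\le\|h_J\|_1$. Hence $\|h\|^2\le\|h\|_1\|h\|_\infty\le2s_l\|h\|_\infty^2$, which gives the second bound. ∎

**Proof of Theorem 2.** Condition on $\mathcal G$, and define
$$
\psi_t(\mathcal X,\mathcal Y)=\frac M{m_0}\big[\sigma\{M(g+\Delta+t)\}-\mathbf 1\{\mathcal Y=1\}\big],\qquad
U(t)=\frac2N\sum_{i\in\mathcal I}\psi_t(\mathcal X_i,\mathcal Y_i).
$$
Then $U(t)=2\ell'(\theta^*+t)/(Nm_0)$ is continuous and strictly increasing. It suffices to show that $U(-t_0)<0<U(t_0)$ for $t_0=C_\delta\rho$.

The second-batch sets are independent, each with the distribution of its class, and $|\psi_t|\le C_m$. If $N_k'$ of them are in Class $k$, then $|2N_k'/N-\pi_k|\le\epsilon+1/N\le2\epsilon$. So the mean of $U(t)$ is within $4C_m\epsilon$ of $\mathbb E_\dagger\psi_t$. For fixed $t$, Hoeffding's inequality puts $U(t)$ within $3C_m\epsilon$ of its mean, except with probability $2e^{-N\epsilon^2}$.

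In $\mathbb E_\dagger\psi_t$ we may replace the indicator by $\sigma(Mg)$, by (2.1). Since $0<\sigma'\le1/4$, deleting $\Delta$ changes this expectation by at most $C_m^2m_0\mathbb E_\dagger|\Delta|/4$. Therefore, with probability at least $1-4e^{-N\epsilon^2}$, at both points $t=\pm t_0$,
$$
|U(t)-\Psi(t)|\le7C_m^2m_0\rho,\quad\text{where }\ \Psi(t)=\mathbb E_\dagger\Big[\frac M{m_0}\{\sigma(Mg+Mt)-\sigma(Mg)\}\Big]. \tag{S.3}
$$

From $|\sigma''|\le\sigma'$ we get $\sigma'(z\pm s)\ge e^{-s}\sigma'(z)$ for $s\ge0$. Integrating in $s$ gives
$$
\pm\{\sigma(z\pm s)-\sigma(z)\}\ge(1-e^{-s})\sigma'(z).
$$
Now $\sigma'(Mg)=\operatorname{Var}(\mathcal Y\mid\mathcal X)$ and $c_mm_0t_0\le1$. By Condition 4,
$$
\pm\Psi(\pm t_0)\ge c_m(1-e^{-c_mm_0t_0})C_{\log}\ge\tfrac12c_m^2C_{\log}m_0t_0=8C_m^2m_0\rho.
$$
Together with (S.3), this gives the two required signs. ∎

**Proof of Theorem 3.** Below, $C$ and $C_1$ denote constants with the dependence allowed for $C_g$, and $L^r$ norms refer to $\mathbb E_\dagger$. Fix an even integer $r$ with $2\le r\le r_p$, and put
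$$
\epsilon=\sqrt{r/N},\qquad\gamma=\kappa_N\sqrt{r/\log p}.
$$
The last term of $\kappa_N$ and Condition 5 give $\log p\le c_0^2N$ and $\epsilon\le m_0\gamma\le Cc_0$. Work on the event of Theorem 1, intersected with $\{|\hat\pi_1-\pi_1|\le\epsilon\}$. The latter fails with probability at most $2e^{-2r}$.

Let $h=\tilde\beta-\beta$, $H=\tilde\nabla-\nabla$, and
$$
Q=\frac1M\sum_{j=1}^M\Big(h^TX_j+\frac12X_j^THX_j\Big).
$$
The mean $\nu_k=\mathbb E_\dagger(Q\mid\mathcal Y=k,M)$ does not depend on $M$. Apply Lemma 1 given $(\mathcal Y,M)$, and then Theorem 1. With $x=(\log p)/m_0$, this yields
$$
\|Q-\nu_{\mathcal Y}\|_{L^r}\le C\sqrt{\frac r{\log p}}\,\Big\{\sqrt x\,\|h\|+\sqrt{x(1+x)}\,\|H\|_1\Big\}\le C\gamma.
$$
Because $Q$ is a function of $\mathcal X$, Condition 4 forces the two means to be close:
$$
C_{\log}(\nu_1-\nu_2)^2\le\mathbb E_\dagger\operatorname{Var}(\nu_{\mathcal Y}\mid\mathcal X)\le\mathbb E_\dagger(\nu_{\mathcal Y}-Q)^2\le C\gamma^2.
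$$

Choose $\theta^*=\beta_0-\nu_1$ in Theorem 2. Then
$$
\Delta=\frac1M\log\frac{\hat\pi_1\pi_2}{\hat\pi_2\pi_1}+(Q-\nu_{\mathcal Y})+(\nu_{\mathcal Y}-\nu_1).
$$
The first term is at most $C\epsilon/m_0\le C\gamma$ in absolute value, so $\|\Delta\|_{L^r}\le C\gamma$ and $\rho\le C\gamma$. The hypotheses of Theorem 2 therefore hold for small $c_0$. Since $\tilde g-g=\Delta+\tilde\beta_0-\theta^*$, we obtain, with overall probability at least $1-4p^{-L}-6e^{-r}$,
$$
\|\tilde g-g\|_{L^r}\le C_1\gamma. \tag{S.4}
$$

Put $w=eC_1\gamma$, which is less than $\delta_0$ for small $c_0$. Considering the cases $|g|\le w$ and $|g|>w$ shows that
$$
|g|\,\mathbf 1\{|g|\le|\tilde g-g|\}\le w\,\mathbf 1\{|g|\le w\}+w\,(|\tilde g-g|/w)^r.
$$
By (2.2), (S.4) and the definition of $d_N$,
$$
\tilde R-R_B\le\tfrac12C_mm_0w\,\{\min(1,2wd_N)+e^{-r}\}. \tag{S.5}
$$

Taking $r=r_p$ gives (4.3), with exceptional probability at most $4p^{-L}+6p^{-L-2}\le6p^{-L}$. For consistency, let $r\to\infty$ with $r=o(\log p)$. The exceptional probability then tends to zero, and the right side of (S.5) is at most $Cc_0\sqrt{r/\log p}\to0$. ∎

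### S2. Proof of the Technical Lemma

**Proof of Lemma 1.** Let $\chi_n$ be the length of a standard normal vector in $\mathbb R^n$. For even $r$, we have $\mathbb E\chi_n^r=n(n+2)\cdots(n+r-2)$, so
$$
\|\chi_n\|_{L^r}\le\sqrt{n+r-1}. \tag{S.6}
$$

Form $T'$ from an independent copy $(X_j')$ of the sample, and put $V_j=(X_j+X_j')/2$. Then
$$
T-T'=\frac1n\sum_j(X_j-X_j')^T(a+AV_j).
$$
The differences $X_j-X_j'\sim N(0,2\Sigma)$ are independent of the midpoints $V_j\sim N(\mu,\Sigma/2)$. Given the midpoints, $T-T'$ is thus centered normal with variance at most $2C_eW^2/n$, where
$$
W=\Big(\frac1n\sum_j\|a+AV_j\|^2\Big)^{1/2}\le\|a\|+\sum_{u,v}|A_{uv}|\Big(\frac1n\sum_jV_{jv}^2\Big)^{1/2}.
$$
By the triangle inequality and (S.6), each root mean square on the right has $L^r$ norm at most $\|\mu\|+\sqrt{C_e(1+r/n)}$. Jensen's inequality and (S.6) for $\chi_1$ now give
$$
\|T-\mathbb ET\|_{L^r}\le\|T-T'\|_{L^r}\le\sqrt{2C_er/n}\,\|W\|_{L^r},
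$$
and the lemma follows. ∎
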